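# Fading failure biasing: bounded relative error without pre-processing for finite highly reliable Markovian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce fading failure biasing (FFB), an importance sampling scheme for the probability that a Markov chain reaches a rare goal state before it regenerates. Cycles of likely transitions defeat classical failure biasing, and the Path-ZVA method therefore finds and removes them in advance. We show that this is not needed for bounded relative error. FFB uses only the outgoing probabilities of the current state and the number of visits to that state. It has bounded relative error on every finite chain whose transition probabilities have integer orders in a rarity parameter $\epsilon$, and on two classes of infinite chains. We also determine how much memory is needed when each state keeps its own register. Bounded relative error on all such finite chains with mean absorption times $O(\epsilon^{-D})$ is possible if and only if the number of register values exceeds $D\log_2\ln(1/\epsilon)$ by an amount that tends to infinity. The guarantees concern the error per run, and their constants can be exponential in the size of the model.

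## 1 Introduction

Failures of a well-designed system are too rare to be observed in ordinary simulation. When components fail much more slowly than they are repaired, the usual model is a *highly reliable Markovian system* (HRMS), whose transition probabilities scale as powers of a small parameter $\epsilon$. The usual remedy is *failure biasing*: component failures are made likely, and each run is weighted by its likelihood ratio. This requires no global knowledge of the model.

Failure biasing breaks down when the model has *high-probability cycles* (HPCs), as happens under deferred repair. Each traversal of such a cycle inflates the likelihood ratio. The hardest cycles are those that are left with a probability that itself vanishes with $\epsilon$. Reijsbergen, de Boer, Scheinhardt and Juneja [2018, Section 6.1.2] give an example in which even a scheme designed for HPCs misses the true value by orders of magnitude. Their method, Path-ZVA, handles it through a pre-processing phase that explores the relevant states, detects the cycles and removes them by solving linear equations.

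In this paper we ask whether a sampler can do without all of this. Can it have Bounded Relative Error (BRE) on every finite HRMS if it never looks ahead and never identifies a cycle? If so, what must it remember?

It suffices to count visits. Our scheme lets the bias at each state fade as that state is revisited. It is:

1. *general*, as it has BRE on every finite HRMS, however its cycles are nested (Theorem 1), and on some infinite models on which the Path-ZVA pre-processing does not terminate (Theorem 3);
2. *automatic*, as it is not told $\epsilon$, the orders of the transitions, or which of them are failures; and
3. *safe*, as its likelihood ratio is bounded by a constant that does not depend on the transition probabilities.

Some growing memory is unavoidable. One shared register of fixed size does not suffice if the sampler cannot recognise states (Theorem 4). With one register per state, we find the exact threshold, which is doubly logarithmic in $1/\epsilon$ (Theorem 5).

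Section 2 fixes the setting and reviews earlier work. We describe FFB in Section 3 and analyse it in Section 4. Section 5 concerns memory. Section 6 gives examples, including some that show what only pre-processing can provide.

## 2 Model & Preliminaries

### 2.1 Model setting

Consider a Markov chain on a countable set $\mathcal X$, with law $\mathbb P$ and transition probabilities $p_{xz}$. It has an initial state $s$ and two absorbing states: the goal $g$, which is reachable from $s$, and the regeneration state $t$. The absorption time $\tau$ is almost surely finite from every state. Each state $x$ has a finite number $n_x$ of successors, and $\mu_x$ is its smallest positive outgoing probability. Let $\Phi$ be the event that $g$ is reached. We want to estimate $\pi=\mathbb P(\Phi)$.

In an HRMS the transition graph is fixed, and every transition satisfies $p_{xz}=\Theta(\epsilon^{r_{xz}})$ for an integer *order* $r_{xz}\ge0$. Asymptotic notation refers to $\epsilon\downarrow0$, with constants that may depend on the model. The *depth* of a finite HRMS is the least integer $D\ge 0$ such that $\max_x\mathbb E_x\tau=O(\epsilon^{-D})$.

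For a finite set $\Lambda\ni s$ of non-absorbing states, let $\bar\pi\ge\pi$ be the probability that the first state visited outside $\Lambda$ is not $t$. We call a fixed set $\Lambda$ a *finite relevant set* if $\bar\pi=O(\pi)$. This is the property of the pre-processed region on which the analysis of Path-ZVA relies. In a finite model we let $\Lambda$ consist of all non-absorbing states, so that $\bar\pi=\pi$.

### 2.2 Simulation

At each step, a *scheme* chooses a distribution $q$ on the successors of the current state. The choice may depend on the past and on auxiliary randomness. It must be positive on every successor except possibly $t$. Let $\mathbb Q$ be the resulting law, and let $L$ be the product of the ratios $p/q$ over the steps of a run. The estimator is $Y=L\mathbf 1_\Phi$.

Under $\mathbb P$ we update the auxiliary variables by the same rules, but move according to $p$. Then
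$$\mathbb E_{\mathbb Q}Y^{u+1}=\mathbb E[L^u\mathbf 1_\Phi],\qquad u\ge0, \tag{1}$$
and in particular $Y$ is unbiased. Put $V=\mathbb E_{\mathbb Q}Y^2/\pi^2$. The scheme has BRE if $V=O(1)$, and Vanishing Relative Error (VRE) if $V\to1$. It has Bounded Normal Approximation (BNA) if $\mathbb E_{\mathbb Q}|Y-\pi|^3=O((\operatorname{Var}_{\mathbb Q}Y)^{3/2})$. See Tuffin [1999] and L'Ecuyer et al. [2010] for these notions.

For any set of paths $F\subseteq\Phi$ we have $\mathbb P(F)=\mathbb E_{\mathbb Q}[Y\mathbf 1_F]$, so the Cauchy–Schwarz inequality gives
$$V\ge \mathbb P(F\mid\Phi)^2/\mathbb Q(F). \tag{2}$$

### 2.3 Related work

Failure biasing is due to Lewis and Böhm [1984]. Shahabuddin [1994] proved BRE for its balanced version (BFB) in the absence of HPCs, and Nakayama [1996] gave general conditions for BRE. Alexopoulos and Shultes [2001] control the likelihood ratio by balancing failures against repairs.

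The closest work is that of Juneja and Shahabuddin [2001]. They showed that HPCs can make the variance infinite, and obtained BRE by limiting the variance accumulated on cycles. Their model has a high-probability path from every state to the regeneration state, so it has depth $0$. Their implementable scheme (IGBS) uses a reduced bias after each likely transition, and this bias has to suit the model.

L'Ecuyer and Tuffin [2011] obtain BRE and VRE from approximations of the zero-variance measure. Path-ZVA [Reijsbergen et al. 2018] computes such approximations and covers arbitrary depth by removing HPCs. Cycles can also be eliminated during a run [Novotny 1995], which moves the numerical work but does not avoid it. We know of no earlier scheme with BRE on all finite HRMSs that does no such work. Guarantees given in advance matter, because the variance is hard to bound from simulation output [Ben Gal 2026].

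Several of our ingredients have precedents. Andradóttir et al. [1995] showed that long runs call for a simulation measure close to the original one, and Hesterberg [1995] bounds likelihood ratios by mixing. Exploration that decays with visit counts is used in reinforcement learning [Singh et al. 2000], where its sum must diverge; ours must converge. Lemma 2 is a form of the product formula for loop-erased walk [Lawler and Limic 2010, Chapter 9], applied to a branch of the first-entrance tree of Broder [1989] and Aldous [1990]. The register in Section 5.2 is a randomised counter in the spirit of Morris [1978]. Its doubly exponential spacing resembles the grids used for batched bandits [Perchet et al. 2016].

## 3 The FFB algorithm

### 3.1 Fading failure biasing

The bias at a state must meet two demands. Its sum over all visits should be bounded, so that cycles do no harm. But if the state is typically visited about $1/a$ times, each of these visits should receive a bias of order $a$, and $a$ is unknown.

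For a given $a$, the profile $k\mapsto a/(1+ka)^2$ meets both demands. In an HRMS, the values of $a$ that matter at $x$ are, up to constants, rational powers of $\mu_x$. We therefore define
$$b(\mu,k)=\max_{r\ge1,\ 0\le j<r}\ \frac1{r^3}\cdot\frac{\mu^{j/r}}{(1+k\mu^{j/r})^2}, \tag{3}$$
where $r$ and $j$ are integers. We also fix weights $w_x>0$, independent of $\epsilon$, whose sum $W$ over the non-absorbing states is finite.

**Algorithm 1 (one run of FFB).** Start with $x=s$ and $L=1$. While $x\notin\{g,t\}$:

1. If this is the $k$-th visit to $x$ in the run, set the *bias* to $\beta=w_x\,b(\mu_x,k)$.
2. Draw a successor $z$ with probability
$$q_{xz}=\frac{p_{xz}+\beta/n_x}{1+\beta}. \tag{4}$$
3. Multiply $L$ by $p_{xz}/q_{xz}$ and set $x=z$.

Return $L$ if $x=g$, and $0$ otherwise.

### 3.2 Practical aspects

In a finite model one may take $w_x=1$. If states are vectors of non-negative integers, one may take $w_x=\prod_i(1+x_i)^{-2}$. The terms of (3) with index $r$ are at most $1/(4kr^3)$, so the maximum is found by a finite search. The only data structure is a table of visit counts for the current run.

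## 4 Asymptotic Performance of the Estimator

We first prove four lemmas, and then the three theorems on FFB.

**Lemma 1.** *An FFB run terminates almost surely, and $\mathbb E_{\mathbb Q}\tau\le(1+2W)\sup_x\mathbb E_x\tau$. For any subset $J$ of the steps of a run,*
$$L\le e^{2W}\prod_{J}\min\{1,\ p_{xz}n_x/\beta\}.$$

*Proof.* For every $a>0$ we have $\sum_{k\ge1}a/(1+ka)^2\le1$. Hence $\sum_kb(\mu,k)\le\sum_r r^{-2}<2$, and the biases along any path sum to at most $2W$. By (4), each step satisfies
$$p_{xz}/q_{xz}\le(1+\beta)\min\{1,\ p_{xz}n_x/\beta\}. \tag{5}$$
Multiplying these inequalities gives the bound on $L$.

We may realise (4) by making a *forced* step, to a uniformly chosen successor, with probability $\beta/(1+\beta)$, and an ordinary step otherwise. The expected number of forced steps is at most $2W$. They cut the run into stretches, each of which is no longer than an unforced run from its starting state. Both claims on $\tau$ follow. ∎

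To choose $J$, fix a finite set $\Lambda\ni s$ of non-absorbing states. Consider a path that first leaves $\Lambda$ at a state other than $t$. From that state, go back to the state from which it was *first* entered, and repeat until $s$ is reached. Read forwards, this gives a self-avoiding path $\gamma=(y_0,\dots,y_\ell)$ with $y_0=s$, which we call the *spine*. There are finitely many possible spines. For $0\le i<\ell$, define:

- $p_i=p_{y_iy_{i+1}}$ and $\Lambda_i=\Lambda\setminus\{y_{i+1},\dots,y_\ell\}$;
- $\kappa_i$, the probability that the chain started at $y_i$ leaves $\Lambda_i$ before returning to $y_i$;
- $N_i$, the number of visits to $y_i$ before the first visit to $y_{i+1}$;
- $T_i$, the time between the first visits to $y_i$ and $y_{i+1}$.

Note that $p_i\le\kappa_i\le1$.

**Lemma 2.** *The probability that the spine equals $\gamma$ is $\mathbb P(\gamma)=\prod_{i<\ell}p_i/\kappa_i$. Given the spine, the pairs $(N_i,T_i)$ are independent, $N_i$ is geometric on $\{1,2,\dots\}$ with parameter $\kappa_i$, and $\mathbb P(T_i>n\mid\gamma)\le\mathbb P_{y_i}(\tau>n)$.*

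*Proof.* We claim that a path, stopped on leaving $\Lambda$, has spine $\gamma$ exactly when it consists of pieces $0,\dots,\ell-1$ of the following form. Piece $i$ makes some loops from $y_i$ to $y_i$ inside $\Lambda_i$, and then jumps to $y_{i+1}$.

If the spine is $\gamma$, the first visits to $y_0,\dots,y_\ell$ occur in this order, and cutting at these times gives such pieces. Conversely, $\Lambda_0\subseteq\dots\subseteq\Lambda_i$ and $y_{i+1}\notin\Lambda_i$. So in any such concatenation, the last jump of piece $i$ is the first entrance to $y_{i+1}$.

In particular, $y_i$ is not visited before piece $i$ starts. The probability of spine $\gamma$ together with $N_i=k_i$ for all $i$ is therefore $\prod_i(1-\kappa_i)^{k_i-1}p_i$. The pieces are independent given $\gamma$, because their probabilities multiply.

Let $P_i$ be the transition matrix restricted to $\Lambda_i$, and let $G_i=\sum_nP_i^n$. Then $\mathbb P(T_i=n+1\mid\gamma)=\kappa_iP_i^n(y_i,y_i)$. Since $G_i(z,y_i)\le G_i(y_i,y_i)=1/\kappa_i$,
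$$\mathbb P(T_i>n\mid\gamma)=\kappa_i\sum_zP_i^n(y_i,z)G_i(z,y_i)\le\mathbb P_{y_i}(\tau>n).\qquad∎$$

We will use that $\kappa_iN_i$ is stochastically smaller than one plus a standard exponential variable.

**Lemma 3.** *In an HRMS, $\kappa_i=\Theta(\epsilon^{j_i})$ for an integer $j_i$ with $0\le j_i\le r_{y_iy_{i+1}}$. In a finite HRMS of depth at most $D$, also $j_i\le D$.*

*Proof.* Eliminate the states of $\Lambda_i\setminus\{y_i\}$ one at a time, as in Grassmann et al. [1985]. Eliminating $v$ replaces $p_{xz}$ by
$$p_{xz}+\frac{p_{xv}p_{vz}}{\sum_{z'\ne v}p_{vz'}}.$$
At the end, $\kappa_i=\sum_{z\ne y_i}p_{y_iz}$. Sums, products and quotients of positive quantities of integer order again have integer order. The bounds on $j_i$ follow from $p_i\le\kappa_i\le1$ and $1/\kappa_i\le\mathbb E_{y_i}\tau$. ∎

**Lemma 4.** *For FFB and any $u>0$,*
$$\mathbb E_{\mathbb Q}Y^{u+1}\le e^{2Wu}\,\bar\pi^{u+1}\max_\gamma\prod_{i<\ell}C_i,\qquad C_i=\mathbb E\left[\min\left\{\frac{\kappa_i}{p_i},\ \frac{n_{y_i}\kappa_i}{w_{y_i}b(\mu_{y_i},N_i)}\right\}^u\ \middle|\ \gamma\right].$$

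*Proof.* Every path in $\Phi$ has a spine. Apply Lemma 1 to the steps that first enter $y_1,\dots,y_\ell$. The step into $y_{i+1}$ has bias $w_{y_i}b(\mu_{y_i},N_i)$. By (1) and Lemma 2,
$$\mathbb E_{\mathbb Q}Y^{u+1}\le e^{2Wu}\sum_\gamma\mathbb P(\gamma)\prod_i(p_i/\kappa_i)^uC_i=e^{2Wu}\sum_\gamma\mathbb P(\gamma)^{u+1}\prod_iC_i.$$
The claim follows because $\sum_\gamma\mathbb P(\gamma)=\bar\pi$. ∎

**Theorem 1.** *On every HRMS with a finite relevant set, and in particular on every finite HRMS, FFB satisfies $\mathbb E_{\mathbb Q}Y^{u+1}=O(\pi^{u+1})$ for every $u>0$. It thus has BRE. If $\pi\to0$, it also has BNA.*

*Proof.* By Lemma 4 it suffices to show that each $C_i$ is $O(1)$. If $j_i=r_{y_iy_{i+1}}$, then $\kappa_i/p_i=O(1)$ and we are done.

Otherwise, let $r$ be the order of $\mu_{y_i}$, so that $j_i<r_{y_iy_{i+1}}\le r$. The number $a=\mu_{y_i}^{j_i/r}$ occurs in (3) and is $\Theta(\kappa_i)$. Hence
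$$\frac{\kappa_i}{b(\mu_{y_i},N_i)}\le r^3\,\frac{\kappa_i}{a}\,(1+aN_i)^2, \tag{6}$$
and every moment of the right-hand side is $O(1)$.

For BNA, Lemma 1 gives $L\le e^{2W}$ on all paths. Since $Y=0$ outside $\Phi$,
$$\operatorname{Var}_{\mathbb Q}Y\ge\pi^2\,\mathbb Q(\Phi^c)\ge\pi^2e^{-2W}(1-\pi).$$
The third absolute central moment is $O(\pi^3)$ by the case $u=2$. ∎

Without any $\epsilon$-structure, only logarithmic factors are lost.

**Theorem 2.** *Take any finite chain as in Section 2.1, with $n$ non-absorbing states, at most $n_{\max}$ successors per state, and smallest positive transition probability $\mu$. Then FFB with $w_x=1$ satisfies*
$$V\le\left(60\,n_{\max}(1+\ln(1/\mu))^3\right)^n.$$

*Proof.* Let $r=1+\lfloor\ln(1/\mu_{y_i})\rfloor$. Consecutive numbers $\mu_{y_i}^{j/r}$ differ by a factor of at most $e$, and $\kappa_i\in[\mu_{y_i},1]$. So some $j<r$ gives $a=\mu_{y_i}^{j/r}\in[\kappa_i,e\kappa_i]$. As $\mathbb EN_i=1/\kappa_i$ and $\mathbb EN_i^2\le2/\kappa_i^2$, the mean of the right-hand side of (6) is at most
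$$r^3(\kappa_i/a+2+2a/\kappa_i)\le8r^3.$$
Now apply Lemma 4 with $u=1$, using $W=n$, $\ell\le n$ and $8e^2<60$. ∎

The relevant set may be infinite if absorption is fast. Let $|x|$ be the least number of steps from $s$ to $x$.

**Theorem 3.** *Consider an HRMS in which $n_x$ is bounded and $p_{xz}\le C\epsilon^{r_{xz}}$ for a single constant $C$. Suppose that $1/w_x$ and each moment $\mathbb E_x\tau^k$ are bounded by polynomials in $|x|$, uniformly for small $\epsilon$. Then the conclusions of Theorem 1 hold.*

*Proof.* Let $d$ be the least total order of a path from $s$ to $g$, so that $\pi=\Omega(\epsilon^d)$. Let $\sigma_j$ be the first time at which the total order of the steps taken is at least $j$.

On $\Phi$ we have $\sigma_d<\infty$. At most $d$ steps of positive order occur by that time. For each of them, both $|x|$ and the visit count are at most $\sigma_d$. Since $b(\mu,k)\ge(1+k)^{-2}$, Lemma 1 gives $L=O(\epsilon^d(1+\sigma_d)^c)$ for a constant $c$. By (1), it remains to show that
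$$\mathbb E[(1+\sigma_j)^k;\ \sigma_j<\infty]=O(\epsilon^j)\quad\text{for all }j,k\ge0.$$

We use induction on $j$, starting from $\sigma_0=0$. When the total order so far is $i<j$, the next step raises it to at least $j$ with probability $O(\epsilon^{j-i})$. Summing over the times before $\tau$ bounds the left-hand side by
$$\sum_{i<j}O(\epsilon^{j-i})\,\mathbb E[(1+\tau)^{k+1};\ \sigma_i<\infty].$$
The state $x$ at time $\sigma_i$ has $|x|\le\sigma_i$. By the strong Markov property, the last expectation is at most a constant times $\mathbb E[(1+\sigma_i)^{k'};\sigma_i<\infty]$ for some $k'$, which is $O(\epsilon^i)$. BNA follows as before. ∎

An example is a busy period of an M/M/1 queue with a fixed load below one, where the goal is that a fixed number of rate-$\epsilon$ failures occur before the queue empties. Infinitely many states are reachable at order $0$, so the Path-ZVA pre-processing would not terminate.

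## 5 How Much Memory Is Needed?

BFB has no memory and IGBS has one bit, whereas FFB keeps unbounded counters. We now consider schemes whose memory consists of registers with finitely many values, called *modes*. As in Section 2.2, $L$ is the product of the one-step ratios actually used.

### 5.1 One shared register

A *finite-memory scheme* has a single register with a fixed number of modes, and an initial law that depends only on $\epsilon$. At each step it sees $\epsilon$, its mode, the list of outgoing probabilities and orders, and which entries of the list lead to $g$ or $t$. It does not see the names of other states. From these data it chooses $q$. It then updates its mode, possibly at random, using the same data and the entry that was drawn. BFB and IGBS, with any fixed parameters, are of this kind.

**Theorem 4.** *Every finite-memory scheme fails to have BRE on some finite HRMS of depth $0$.*

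*Proof.* Let $\mathcal R_m$ have non-absorbing states $0,\dots,m$, with $s=0$. A state $i<m$ moves to $g$, $0$ and $i+1$ with probabilities $\epsilon$, $(1-\epsilon)/2$ and $(1-\epsilon)/2$. State $m$ moves to $t$. Mean absorption times are bounded by a constant $c_m$, so the depth is $0$ and $\pi\le c_m\epsilon$.

All states $i<m$ present the same list. Facing this list in mode $l$, let $q_l$ be the probability that the scheme draws $g$. Let $T_{ll'}$ be the probability that it draws another entry and moves to mode $l'$. With $\alpha$ the initial law, put $f_n=\alpha T^nq$. These numbers do not depend on $m$, and $\sum_nf_n\le1$. If $F_n$ is the event that $g$ is first reached at step $n+1$, then $\mathbb Q(F_n)\le f_n$.

Choose a sequence $\epsilon\downarrow0$ along which $\alpha$, $T$ and $q$ converge, and let $f_n^0$ be the limit of $f_n$. The function $\sum_nf_n^0z^n$ is rational and bounded on the unit disc, so it has no pole on the closed disc. Hence $f_n^0\le C\rho^n$ for some $\rho\in(0,1)$. Fix $m$ with $2^{-2/m}>\rho$.

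State $m$ is avoided if every $m$-th step returns to $0$. So $\mathbb P(F_n)\ge\epsilon(1-\epsilon)^n2^{-n/m}$. By (2), along our sequence,
$$\liminf V\ge\frac{2^{-2n/m}}{c_m^2\,C\rho^n}$$
for every $n$. The right-hand side is unbounded in $n$. ∎

### 5.2 One register per state

In a *local scheme with $K$ modes*, each state has its own register with at most $K=K(\epsilon)$ modes, which is read and updated only at visits to that state. Its initial law, the distribution $q$ used in each mode, and its random update may depend on $\epsilon$, on the state and on the state's outgoing transitions. The update may also depend on the jump just made. Nothing else is available, and different registers use independent randomness. FFB is a local scheme with countably many modes.

We prove a lower bound and give a construction, and then combine them in Theorem 5.

**A test model.** Let $\mathcal M_\lambda$ have two non-absorbing states $s$ and $y$, with
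$$p_{sg}=p,\qquad p_{sy}=1-p,\qquad p_{yt}=\lambda/4,\qquad p_{ys}=1-\lambda/4,$$
where $4p\le\lambda\le1/2$. Fix $\epsilon$, $p$ and a local scheme, and write $V(\lambda)$ for the value of $V$ on $\mathcal M_\lambda$.

Let $q_l\in(0,1)$ be the probability of drawing $g$ when the register of $s$ is in mode $l$. Let $I_0,I_1,\dots$ be the Markov chain of its modes when all jumps go to $y$. Neither depends on $\lambda$.

Put $\zeta=(1-p)(1-\lambda/4)$, so that $\zeta^2\ge1-\lambda$ and $\pi=p/(1-\zeta)\le4p/\lambda$. The successful path with $n$ loops has probability $p\zeta^n$. In its likelihood ratio, bound the simulation probabilities at $y$ by one. Then (1) gives
$$16V(\lambda)\ge\lambda^2\sum_{n\ge0}\mathbb E\left[\frac1{q_{I_n}}\prod_{i<n}\frac{1-\lambda}{1-q_{I_i}}\right]. \tag{7}$$

**Lemma 5.** *Let $4p\le\nu\le\lambda\le1/2$ and $2\nu\le\theta\le K\lambda$, and suppose that $V(\nu)<\infty$. Then some mode has $q_l<\theta$, and the number $m$ of modes with $\theta\le q_l<K\lambda$ satisfies*
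$$2^m\,(9+\ln V(\lambda))\ge\ln(\lambda/\theta).$$

*Proof.* Discard the modes that $(I_n)$ cannot reach, and order the others so that $q_1\ge q_2\ge\cdots$. Let $k\ge0$ be such that $q_1,\dots,q_k\ge2\nu$. We first show that mode $k+1$ exists and that
$$\frac{\lambda}{q_{k+1}}\le16V(\lambda)\prod_{l\le k}\left(1+\frac{4\lambda}{q_l}\right). \tag{8}$$

Call the modes $1,\dots,k$ *high* and the others *low*. Let the mode chain *stop* with probability $\lambda$ at each visit to a low mode. For a high mode $l$, let $\varrho_l$ be the probability of returning from $l$ to $l$ before stopping.

In the series (7) for $V(\nu)$, a step from mode $i$ has weight $(1-\nu)/(1-q_i)$. This is at least $1$ for high modes and at least $1-\lambda$ for low modes. The first-return loops at $l$ thus have total weight at least $\varrho_l(1-\nu)/(1-q_l)$. As $l$ is reachable and the series converges, this weight is below one. Hence
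$$1-\varrho_l\ge q_l-\nu\ge q_l/2.$$
Each high mode is therefore visited only finitely often before stopping. It follows that a low mode exists and that the chain stops almost surely.

Now, for $l=1,\dots,k$ in turn, also let the chain be *killed* with probability $\lambda$ at each visit to $l$. We track the probability of stopping before being killed. Just before killing is added at $l$, decomposition by the number of visits to $l$ writes this probability as $A+B/(1-\varrho)$, with $A,B\ge0$ and $\varrho\le\varrho_l$. Afterwards it equals $A+B(1-\lambda)/(1-(1-\lambda)\varrho)$. The ratio of the new value to the old is at least
$$\frac{(1-\lambda)(1-\varrho)}{(1-\lambda)(1-\varrho)+\lambda}\ge\frac1{1+4\lambda/q_l}.$$
Once killing has been added at all high modes, the probability equals $\sum_n\lambda(1-\lambda)^n\mathbb P(I_n>k)$. By (7), this is at most $16V(\lambda)q_{k+1}/\lambda$. This proves (8).

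We may assume $V(\lambda)<\infty$. Put
$$\xi_l=\ln(1+4\lambda/q_l),\qquad S_k=\ln(65V(\lambda))+\sum_{l\le k}\xi_l.$$
Since $V(\lambda)\ge1$, inequality (8) gives $\xi_{k+1}\le S_k$, and so $S_{k+1}\le2S_k$. Let $k_0$ be the number of modes with $q_l\ge K\lambda$. Each of them has $\xi_l\le4/K$, so $S_{k_0}\le9+\ln V(\lambda)$. Mode $k_0+m+1$ exists and has $q_{k_0+m+1}<\theta$. Therefore
$$\ln(\lambda/\theta)\le\xi_{k_0+m+1}\le S_{k_0+m}\le2^mS_{k_0}.\qquad∎$$

**A matching register.** Inequality (8) says that each further mode can at best roughly square the bias, measured relative to $\lambda$. The following register does just that.

Let $\epsilon<1/2$ and $e_i=2^i+i$. Let $m$ be the least integer with $2^{-e_m}\le\epsilon$. Then $m\le\log_2\log_2(1/\epsilon)+1$ and $\epsilon<2^{-e_{m-1}}\le2^{-m}$. List the pairs $(j,i)$ with $0\le j\le D$ and $0\le i<m$ in lexicographic order, and put
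$$a_{j,i}=\epsilon^j2^{-e_i},\qquad\beta_{j,i}=2^{-i-2}a_{j,i}+\epsilon^{j+1}/4.$$
The modes form an initial segment of this list that includes $(D,0)$. The register starts in $(0,0)$. In mode $(j,i)$ it applies (4) with bias $\beta_{j,i}$, and then advances to the next mode with probability $a_{j,i}$. The last mode is never left.

Let $B_k$ be the bias at the $k$-th visit. Let $Z$ be the product of $1+B_k$ over all visits made before the last mode is reached.

**Lemma 6.** *We have $\mathbb EZ\le e^{2(D+1)}$. For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and $D$, such that*
$$\psi(k):=\mathbb E[Z/B_k]\le C_\delta\,\epsilon^{-j}\exp(\delta k\epsilon^j)\qquad\text{for all }k\ge1\text{ and }0\le j\le D.$$

*Proof.* Every mode has $\beta\le a/2$, and $\sum_i\beta_{j,i}/a_{j,i}\le1$ for each $j$. The holding time $H$ of a non-final mode is geometric with parameter $a$, so
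$$\mathbb E(1+\beta)^H=1+\frac{\beta}{a-\beta+a\beta}\le1+\frac{2\beta}{a}.$$
The holding times are independent, which proves the first claim. Under the law with density $Z/\mathbb EZ$, they remain independent and geometric, now with parameters $a-\beta+a\beta\le a$. Write $\tilde{\mathbb E}$ for this law, so that $\psi(k)=\mathbb EZ\cdot\tilde{\mathbb E}[1/B_k]$.

Fix $j$ and put $v=k\epsilon^j$. The modes before $(j,0)$ have bias at least $\epsilon^j/4$. Number the remaining modes $i=0,1,\dots$, and write their values of $a$ as $\epsilon^j\alpha_i$. Mode $i$ has bias at least $\epsilon^j\alpha_i2^{-i-2}$. For the register to be in mode $i$ at visit $k$, each of the $i$ preceding holding times must be at most $k$. This has probability at most $v^i\alpha_0\cdots\alpha_{i-1}$. Hence
$$\tilde{\mathbb E}[1/B_k]\le\epsilon^{-j}\Big(4+\sum_i2^{i+2}v^i\rho_i\Big),\qquad\rho_i=\frac{\alpha_0\cdots\alpha_{i-1}}{\alpha_i}.$$

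Write $i=hm+i'$ with $0\le i'<m$. Then $\alpha_i=\epsilon^h2^{-e_{i'}}$ and $\alpha_{i+1}\ge\epsilon^h2^{-e_{i'+1}-1}$. For $i'=m-1$, the latter uses $\epsilon\ge2^{-e_m}$. Since $2e_{i'}-e_{i'+1}=i'-1$,
$$\rho_{i+1}/\rho_i=\alpha_i^2/\alpha_{i+1}\le\epsilon^h2^{2-i'}\le2^{2-i}.$$
As $\rho_0=2$, we get $\rho_i\le2^{1+2i-i(i-1)/2}$. Finally, $v^i\le i!\,\delta^{-i}e^{\delta v}$, and the series $\sum_ii!\,(8/\delta)^i2^{-i(i-1)/2}$ converges. ∎

**Theorem 5.** *Fix an integer $D\ge0$. There is a local scheme with $K(\epsilon)$ modes that has BRE on every finite HRMS of depth at most $D$ if and only if*
$$K(\epsilon)-D\log_2\ln(1/\epsilon)\to\infty\qquad\text{as }\epsilon\downarrow0.$$

*Proof. Necessity.* Take $p=\epsilon^{D+1}$ and $\lambda_j=\epsilon^j/2$ for $0\le j\le D$. The models $\mathcal M_{\lambda_j}$ have depth at most $D$. So there is a constant $v$ with $9+\ln V(\lambda_j)\le v$ for all $j$ and all small $\epsilon$.

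Fix $c\in(0,1)$ and put $\nu=c\lambda_D/2$. The model $\mathcal M_\nu$ has depth $D$, so $V(\nu)<\infty$ for small $\epsilon$. Apply Lemma 5 to each $\lambda_j$, with $\theta=K\lambda_{j+1}$ if $j<D$, and with $\theta=2\nu$ if $j=D$. The $D+1$ intervals $[\theta,K\lambda_j)$ are disjoint. If $K\le\epsilon^{-1/2}$, adding their counts gives
$$K\ge D\log_2\frac{\ln(1/\epsilon)}{2v}+\log_2\frac{\ln(1/c)}{v}.$$
For small $\epsilon$ this also holds if $K>\epsilon^{-1/2}$. Since $v$ does not depend on $c$, letting $c\downarrow0$ proves necessity.

*Sufficiency.* Give every state the register above, with its first $\min\{K,(D+1)m\}$ modes. The last mode is $(D,i)$ with $i\to\infty$, so its bias $\beta_*$ is $o(\epsilon^D)$. Under $\mathbb P$, the mode sequences of the registers are independent of each other and of the path. By (5), on a path with spine $\gamma$,
$$L\le(1+\beta_*)^\tau\prod_{x\in\Lambda}Z^{(x)}\prod_{i<\ell}\frac{p_in_{y_i}}{B^{(y_i)}_{N_i}},$$
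where superscripts identify the register. Integrating out the registers gives
$$\mathbb E_{\mathbb Q}Y^2\le O(1)\sum_\gamma\mathbb P(\gamma)\Big(\prod_ip_i\Big)\,\mathbb E\Big[(1+\beta_*)^\tau\prod_i\psi(N_i)\ \Big|\ \gamma\Big].$$

We bound the last expectation by Cauchy–Schwarz. First apply Lemma 6 with the $j_i\le D$ of Lemma 3, and with $\delta$ small enough for the given model. This yields $\mathbb E[\psi(N_i)^2\mid\gamma]=O(\kappa_i^{-2})$.

Next put $\bar T=\max_x\mathbb E_x\tau=O(\epsilon^{-D})$. The Markov property gives $\mathbb E_x\binom\tau k\le\bar T^k$, so $\mathbb E_x(1+\eta)^\tau\le1/(1-\eta\bar T)$ whenever $\eta\bar T<1$. Take $1+\eta=(1+\beta_*)^2$, so that $\eta\bar T\to0$. Since $\tau=\sum_iT_i$, Lemma 2 gives $\mathbb E[(1+\beta_*)^{2\tau}\mid\gamma]=O(1)$. Altogether,
$$\mathbb E_{\mathbb Q}Y^2\le O(1)\sum_\gamma\mathbb P(\gamma)\prod_i\frac{p_i}{\kappa_i}=O(1)\sum_\gamma\mathbb P(\gamma)^2=O(\pi^2).\qquad∎$$

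Lemma 5 also quantifies the loss for fixed $K$. Take $\epsilon\le1/16$, $p=\epsilon^2$, $\lambda=1/2$, $\nu=\epsilon/4$ and $\theta=2\nu$. Then every local scheme with $K$ modes either has infinite variance on $\mathcal M_{\epsilon/4}$, or has $V\ge e^{-9}\epsilon^{-2^{1-K}}$ on $\mathcal M_{1/2}$.

## 6 Illustrative Examples

The examples in this section are analytical. We report no simulation experiments.

### 6.1 Deferred repair

Consider the second model of Reijsbergen et al. [2018, Section 6.1.2], with five components of type 1 and three of type 2. The state records how many of each type have failed. The cycle between $(1,0)$ and $(1,1)$ is left with probability about $2\epsilon$ per round, and both BFB and IGBS underestimated $\pi$ in their experiments.

The dominant spine is $(0,0),(1,0),(1,1),(1,2),g$. To leading order, its $p_i$ are $\frac12,1,\epsilon,\epsilon$ and its $\kappa_i$ are $1,1,2\epsilon,\frac12$. Lemma 2 recovers their value $\pi\approx\epsilon/2$.

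The two states on the cycle are visited $\Theta(1/\epsilon)$ times, so their bias soon fades. The one state that needs a strong bias is $(1,2)$, and it is visited only about twice. The visit counts thus separate the two roles without any detection of the cycle.

### 6.2 Non-integer orders

For local schemes, integer orders cannot be replaced by arbitrary real ones.

**Proposition 1.** *Fix a local scheme with at most countably many modes. Consider $\mathcal M_\lambda$ with $p=\epsilon$ and $\lambda=\epsilon^\vartheta$. For Lebesgue-almost every $\vartheta\in(0,1)$, the scheme does not have BRE.*

*Proof.* Put $f_n=\mathbb E[q_{I_n}\prod_{i<n}(1-q_{I_i})]$, so that $\sum_nf_n\le1$. Let $F_\epsilon(\vartheta)$ be the sum of $f_n$ over $1/\lambda\le n\le2/\lambda$. For small $\epsilon$ there are at least $1/(2\lambda)$ such $n$, and each has $(1-\lambda)^n\ge1/16$. Applying Jensen's inequality and then Cauchy–Schwarz to (7) gives $V\ge2^{-10}/F_\epsilon(\vartheta)$.

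Each $n$ is counted for a set of $\vartheta$ of length at most $\ln2/\ln(1/\epsilon)$. So $\int_0^1F_\epsilon(\vartheta)\,d\vartheta\to0$. By Fatou's lemma along a sequence $\epsilon\downarrow0$, we have $\liminf F_\epsilon(\vartheta)=0$ for almost every $\vartheta$. ∎

### 6.3 What pre-processing still provides

*Small constants.* Let $s=x_1$ and $x_{\ell+1}=g$. Each $x_i$ with $i\le\ell$ moves to either of two intermediate states with probability $\epsilon$ each, and to $t$ otherwise. One intermediate state leads to $x_{i+1}$ and the other to $t$. This gives $2^\ell$ models.

Suppose that a scheme sees only the transitions out of states it has visited. Its success probabilities in these models are then the probabilities of disjoint events in the model where all intermediate states lead onwards. So one model has $\mathbb Q(\Phi)\le2^{-\ell}$ along a sequence $\epsilon\downarrow0$, and (2) gives $V\ge2^\ell$ there. Without looking ahead, a scheme can therefore neither have VRE on all models nor avoid exponential constants.

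*Short runs.* In $\mathcal M_\lambda$, given $\Phi$, the path makes at least $1/\lambda$ loops with probability $\zeta^{\lceil1/\lambda\rceil}\ge1/4$. By (2), any scheme on this chain has $\mathbb E_{\mathbb Q}\tau\ge1/(16V\lambda)$. With $p=\epsilon^{D+1}$ and $\lambda=\epsilon^D/2$, BRE thus forces runs of mean length $\Omega(\epsilon^{-D})$. By Lemma 1, FFB matches this order on every finite model of depth $D$. To do better one must change the chain, as HPC removal does.

## 7 Conclusions

High-probability cycles need not be found in order to obtain bounded relative error. On every finite HRMS, it suffices to let the bias at each state fade with the number of visits. For local schemes on systems of depth at most $D$, the necessary and sufficient number of modes is $D\log_2\ln(1/\epsilon)$ plus a term that tends to infinity. Looking ahead remains necessary for a general guarantee of VRE, and changing the chain remains necessary for short runs.

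Several directions remain open. The profile (3) was chosen to keep the proofs short, and it should be tuned and tested on benchmark models. The uniform distribution in (4) could be replaced by one that uses partial knowledge of the model. Finally, our results do not cover systems that have both an infinite relevant set and absorption times that grow as $\epsilon\downarrow0$.
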